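# Noise-tolerant fairness from a single determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness constraints compare a classifier's average loss across the values of a sensitive attribute, which may be recorded with error. Lamy, Zhong, Menon and Verma (2019) proved that mutually contaminated noise only rescales the tolerance in the demographic parity and equality of opportunity constraints. The second case rests on a lemma showing that the noise model survives conditioning on the label. It also needs the resulting scale factor to be positive. Can both steps be avoided? We show that they can: the whole theorem follows by taking determinants in one $2\times2$ matrix identity. Positivity is then immediate, and the conditioning lemma becomes a corollary.

## 1 Introduction

A fair classifier should perform similarly on different groups. When group membership is misreported, each observed group is a mixture of the true ones, and disparities appear smaller than they are. Lamy et al. (2019, Theorem 2) determined this shrinkage exactly for two criteria:

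1. *Demographic parity* (DP). Here they subtract two mixture equations.
2. *Equality of opportunity* (EO). Here they first use Bayes' rule to derive new mixture equations conditional on a positive label, and then subtract those. To obtain an equivalence of constraints, one must also check that the new noise rates sum to less than one. Their proof leaves this implicit.

Our observation is that a difference of two conditional means, once its denominators are cleared, is a determinant of *unconditional* expectations. The original noise acts linearly on these, so there is no need to derive a conditional noise model. We make two contributions:

- **(C1)** We prove both parts of the theorem, including positivity of the scale factor, by one argument with no auxiliary lemma (Theorem 1).
- **(C2)** We recover the conditioning lemma of Lamy et al. as a special case of the same identity (Corollary 2).

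The original proof is already short, and we do not claim to improve on its single subtraction for DP alone. The saving is in the EO part, which accounts for most of the work.

We discuss earlier arguments in §2, fix notation in §3, and state the results in §4. Complete proofs are in Appendix A.

## 2 Related work

The statement comes from the fairness literature, and our tool from the literature on noisy labels.

### 2.1 Fairness with noisy attributes

The simplest earlier proof of the full theorem that we know is that of Lamy et al. (2019, Appendices A.1–A.2). Awasthi et al. (2021) give a closed form for the distortion of the true-positive-rate gap under a conditional independence assumption. They expand each noisy rate as a fraction and subtract the two fractions. Our EO factor is theirs in a different parametrisation, so the formula itself is not new. Zhu et al. (2022) relate clean and noisy group statistics by matrix equations, which they invert to recover the clean statistics.

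### 2.2 Learning with noisy labels

The shrinkage of group differences under misclassification is classical (Bross, 1954; Aigner, 1973). For the mutual contamination model (Scott et al., 2013), the factor $1-\alpha-\beta$ appears in the analysis of balanced error by Menon et al. (2015).

The idea of using multiplicativity of the determinant to factor out noise is borrowed from Kong (2020) and Xu et al. (2019, Lemma 3.5). They apply it to the joint probability table of two discrete variables. We apply it to a table of expectations restricted to an event.

## 3 Background and notation

We recall the fairness scores and the noise model. Table 1 lists the main symbols.

### 3.1 Fairness-aware classification

Let $D$ be the distribution of an instance $X$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Write $P_a$ for the law of $(X,A,Y)$ given $A=a$. For a scorer $f$ and a fairness loss $\bar\ell:\mathbb R\times\{0,1\}\to\mathbb R_+$, put $g=\bar\ell(f(X),Y)$. The two *mean-difference scores* are

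$$
\begin{aligned}
\Lambda^{\rm DP}_D(f)&=\bigl|\mathbb E_{P_1}[g]-\mathbb E_{P_0}[g]\bigr|,\\
\Lambda^{\rm EO}_D(f)&=\bigl|\mathbb E_{P_1}[g\mid Y=1]-\mathbb E_{P_0}[g\mid Y=1]\bigr|.
\end{aligned}
\tag{1}
$$

Whenever a score is used, its two means are understood to exist and be finite. In particular, the EO score presupposes $P_a(Y=1)>0$ for both groups.

### 3.2 Mutually contaminated learning

Under *mutually contaminated* (MC) noise, the two observed groups follow the mixtures

$$
Q_1=(1-\alpha)P_1+\alpha P_0,\qquad Q_0=\beta P_1+(1-\beta)P_0,
\tag{2}
$$

where $\alpha,\beta\ge0$ and $\alpha+\beta<1$. Precisely, under the corrupted distribution $D_{\rm corr}$, the law of $(X,Y)$ in observed group $a$ is the $(X,Y)$-marginal of $Q_a$. The observed groups may have any positive proportions.

The scores of $D_{\rm corr}$ are therefore given by (1) with $Q_a$ in place of $P_a$. The true attribute $A$ remains a hidden coordinate of $Q_a$, recording which component was drawn.

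| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $P_a$ | law of true group $a$ | $\alpha,\beta$ | contamination rates |
| $Q_a$ | law of observed group $a$ | $\alpha',\beta'$ | contamination rates given $Y=1$ |
| $g$ | fairness loss of $f$ | $\tau$ | fairness tolerance |

*Table 1: Main symbols.*

## 4 Fairness under a contaminated attribute

We now state the equivalence between clean and corrupted constraints, and compare its proof with earlier ones.

### 4.1 Noise rates among positive examples

The EO statement involves the fraction of each observed group's positive examples that belong to the other true group:

$$
\begin{aligned}
\alpha'&:=Q_1(A=0\mid Y=1)=\frac{\alpha\,P_0(Y=1)}{Q_1(Y=1)},\\
\beta'&:=Q_0(A=1\mid Y=1)=\frac{\beta\,P_1(Y=1)}{Q_0(Y=1)}.
\end{aligned}
\tag{3}
$$

These are the constants of Lamy et al. (2019, Appendix A.1). We use only their definition.

### 4.2 Fairness constraints under MC noise

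**Theorem 1** (Lamy et al., 2019, Theorem 2). *Under the noise model (2), for every scorer $f$ and every $\tau\ge0$,*

$$
\begin{aligned}
\Lambda^{\rm DP}_D(f)\le\tau&\iff\Lambda^{\rm DP}_{D_{\rm corr}}(f)\le\tau\,(1-\alpha-\beta),\\
\Lambda^{\rm EO}_D(f)\le\tau&\iff\Lambda^{\rm EO}_{D_{\rm corr}}(f)\le\tau\,(1-\alpha'-\beta').
\end{aligned}
$$

The idea is as follows. Given an event $E$, form a table with one row per group, holding the expected loss on $E$ and the probability of $E$. Its determinant is a positive multiple of the gap between the conditional means. Noise multiplies the table by a matrix of determinant $1-\alpha-\beta>0$. Thus, for fixed $E$, the gap of *every* function is scaled by the same positive number. We identify that number by testing on $A$ itself, whose clean gap is one.

The same identity yields the lemma on which the original proof depends.

**Corollary 2** (Lamy et al., 2019, Lemma 1). *Let $P_a'$ and $Q_a'$ denote $P_a$ and $Q_a$ conditioned on $Y=1$. The rates (3) are the unique constants for which*

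$$
Q_1'=(1-\alpha')P_1'+\alpha'P_0',\qquad Q_0'=\beta'P_1'+(1-\beta')P_0'.
$$

### 4.3 Connection to earlier proofs

Our argument differs from the earlier ones in three ways:

1. **No conditional mixture is derived.** Lamy et al. and Awasthi et al. both express each noisy conditional quantity in terms of the clean ones. We use only the hypothesis (2), as given.
2. **The sign needs no separate check.** Subtracting the conditional mixtures scales the EO score by $|1-\alpha'-\beta'|$, and a further argument is needed to show $\alpha'+\beta'<1$. Our factor arises as a ratio of positive numbers.
3. **No fractions are combined.** The substitution $h=A$ identifies the closed-form factor with $1-\alpha'-\beta'$ without any algebra.

## 5 Conclusion and future work

The tolerance-scaling theorem is an instance of $\det(MN)=\det M\det N$. The argument allows any conditioning event of positive probability in both groups. For example, adding the event $\{Y=0\}$ covers equalised odds. It does rely on there being two groups, since a larger mixing matrix need not scale all group contrasts equally. It would be interesting to know which useful multi-group scores obey a similarly exact law.

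## Appendix A: Proofs of the results in §4

### A.1 Proof of Theorem 1

Let $E$ be the whole space for DP, and $\{Y=1\}$ for EO. Put $p_a=P_a(E)>0$ and $q_a=Q_a(E)>0$. For a function $h$ integrable on $E$ under $P_0$ and $P_1$, put $m_a=\mathbb E_{P_a}[h\mid E]$ and $n_a=\mathbb E_{Q_a}[h\mid E]$. Integrating $h\mathbf 1_E$ and $\mathbf 1_E$ against (2) gives

$$
\begin{pmatrix}q_1n_1&q_1\\ q_0n_0&q_0\end{pmatrix}
=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix}
\begin{pmatrix}p_1m_1&p_1\\ p_0m_0&p_0\end{pmatrix}.
$$

Taking determinants,

$$
n_1-n_0=\kappa\,(m_1-m_0),\qquad \kappa:=(1-\alpha-\beta)\,\frac{p_0p_1}{q_0q_1}>0.
\tag{4}
$$

With $h=g$, this gives $\Lambda_{D_{\rm corr}}(f)=\kappa\Lambda_D(f)$, so $\Lambda_D(f)\le\tau$ if and only if $\Lambda_{D_{\rm corr}}(f)\le\kappa\tau$.

For DP we have $p_a=q_a=1$, so $\kappa=1-\alpha-\beta$. For EO, taking $h=A$ in (4) gives $(1-\alpha')-\beta'=\kappa$. ∎

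### A.2 Proof of Corollary 2

Take $E=\{Y=1\}$ and let $h$ range over indicator functions. Applying (4) with noise rates $(\alpha,0)$, and then with $(0,\beta)$, gives

$$
Q_1'-P_0'=(1-\alpha')(P_1'-P_0'),\qquad P_1'-Q_0'=(1-\beta')(P_1'-P_0').
$$

These rearrange to the two stated mixtures. For uniqueness, evaluating the first mixture on $\{A=0\}$ and the second on $\{A=1\}$ forces (3). ∎
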